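\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}

\title{Minimum-Time Interception by Smooth Control-Affine Plants\\ in $\eps^{-n/2-O(1)}$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known always convergent algorithm for the minimum-time interception of a Lipschitz target needs a formula for the distance to the reachable set, and few plants have one. We remove this requirement for all control-affine plants whose vector fields have Lipschitz first derivatives. Fix the state dimension $n$, a bounded horizon, a positive capture radius and a polytope of controls. We compute a time that does not exceed the optimal one and at which the capture condition can be met to within $\eps$. This takes $O(\eps^{-n/2})$ evaluations of the dynamics and, up to logarithmic factors, $\eps^{-n/2-2}$ arithmetic operations. An intercepting control is found with any exponent above $n/2+3$. We assume neither controllability nor smoothness of the value function. The method rests on a Hamilton--Jacobi inequality for the squared distance to the reachable set, which can be tested on a spatial mesh of width about $\sqrt{\eps}$. Two examples show that the coefficient $1/2$ is optimal. Every deterministic algorithm needs $\Omega(\eps^{-n/2})$ evaluations. Under the strong exponential time hypothesis, no fixed number of additional bounded derivatives brings the exponent of the running time below $n/2-1$.
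\end{abstract}

\section{Introduction}

A vehicle that must meet a target with a known trajectory as early as possible faces a global optimization problem. The target may enter and leave the reachable set several times, and a local method may converge to a late encounter. Methods that provably find the first encounter have mostly been designed for one model of the vehicle at a time.

Buzikov~\cite{B} gave a general method of this kind. His iteration converges to the minimal interception time for every Lipschitz target, provided that the distance from a point to the reachable set of the plant can be evaluated. He obtained this distance for simple motions and for the Dubins car. The approach has since been applied to the isotropic rocket~\cite{BM1}, and related methods cover linear systems~\cite{BM2}. This leaves open the cost of the same guarantee for a nonlinear plant that cannot be solved by hand.

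For such plants one normally uses a grid in the $n$-dimensional state space. With time step $\tau$ and mesh width $\delta$, Euler schemes for reachable sets have error $O(\tau+\delta/\tau)$~\cite{BR}; see~\cite{RW} for adaptive versions. Monotone schemes for Hamilton--Jacobi equations have error $O(\sqrt\delta)$~\cite{CL}. For accuracy $\eps$, both estimates lead to grids with $\eps^{-2n}$ nodes, and a first-order estimate would still lead to $\eps^{-n}$ nodes. Better rates are known under hypotheses on the unknown value function. The multilevel method of Akian, Gaubert and Liu~\cite{AGL1} has exponent $(n+1)/2$ for plants that can move in every direction, when the value function is smooth and nondegenerate near the optimal path. Their max-plus method~\cite{AGL2} has an exponent independent of $n$ for strongly concave, semiconvex value functions, given an oracle for short horizons. The smoothness of the value function is also what is exploited in~\cite{BCRB}. Smoothness of the plant does not imply any of these hypotheses.

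We assume only that the plant is control-affine and that its Jacobian is Lipschitz. The dimension, the horizon and the capture radius $\ell>0$ are fixed, and there are no state constraints. For a polytope of controls we obtain the guarantee of~\cite{B} from $O(\eps^{-n/2})$ evaluations of the dynamics and $\eps^{-n/2-2}$ operations, up to logarithms (Theorem~\ref{th:time}). A control that realizes the interception, or globally minimizes a terminal cost with Lipschitz gradient, is found to within $\eps$ with any exponent above $n/2+3$ (Theorem~\ref{th:control}). For other convex control sets with a computable projection, both operation exponents increase by one. The number of evaluations is optimal for deterministic algorithms (Theorem~\ref{th:oracle}). Under the strong exponential time hypothesis (SETH), the exponent of the running time is at least $n/2-1$ even for explicit single-input plants with any fixed number of bounded derivatives (Theorem~\ref{th:seth}). To our knowledge, no bound of the form $\eps^{-n/2-O(1)}$ was previously available for this class of plants.

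The starting point is the transport equation for a distance function, in which the velocity is evaluated at the nearest point of the set, as in Gomes and Faugeras~\cite{GF}. Our main observation concerns the \emph{squared} distance. Adding a multiple of the eikonal identity makes its Hamiltonian jointly convex in position and gradient, up to a quadratic term in position. Averaging a subsolution over a length $h$ then costs $O(h^2)$ instead of $O(h)$, even across kinks. Several other ingredients are borrowed. Lower bounds by subsolutions are classical~\cite{V,LHPT}, and so are quadratic sup-convolutions~\cite{LL}. We precondition with a hierarchical basis~\cite{Y}. Our solver is a nonlinear variant of Sherman's method for $\ell_\infty$ regression~\cite{S}, with implicit steps in the manner of Nemirovski~\cite{N}.

Section~\ref{sec:problem} states the problem and the model of computation. Section~\ref{sec:main} develops the inequality, a finite test for it, and the two algorithms. Section~\ref{sec:examples} contains the plants that give the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

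\section{Problem Formulation}\label{sec:problem}

We use the setting of~\cite{B} with the Euclidean norm $|\cdot|$. Let $\B_r$ be the closed ball of radius $r$ about the origin of $\R^n$. The state is $x\in\R^n$, and its first $d$ coordinates $y=\Pi x$ matter for interception. The plant is
\begin{equation}
\dot x=F(x,u),\qquad x(0)=0,\qquad u(t)\in\U,\qquad t\in[0,1].
\end{equation}
Controls are measurable, and $\U$ is a compact convex set with nonempty interior in a Euclidean space. The target moves along $y_T:[0,1]\to\R^d$, and the capture radius is $\ell>0$.

\begin{assumption}\label{as}
The map $F$ is affine in $u$. On $\B_2\times\U$ we have $|F|\le1$ and $\|F_x\|\le L$, and $F_x$ is $L$-Lipschitz in $x$. The trajectory $y_T$ is $v$-Lipschitz, with $v\le L$ and $|y_T(0)|\le L$.
\end{assumption}

Scaling time and space reduces any bounded horizon and any speed bound to this form. The reachable set $\Sc(t)\subset\B_1$ at time $t$ is compact. Put
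\begin{equation}
\rho(t,y)=\min_{x\in\Sc(t)}|\Pi x-y|,\qquad T^*=\min\{t\in[0,1]:\rho(t,y_T(t))\le\ell\},
\end{equation}
with $\min\varnothing=+\infty$. The function $\rho(t,y_T(t))$ is $(1+v)$-Lipschitz~\cite{B}.

\begin{definition}
An \emph{$\eps$-solution} is a number $t\in[0,1]$ such that $t\le T^*$ and $\rho(t,y_T(t))\le\ell+\eps$. If $T^*=+\infty$, the answer $+\infty$ is also an $\eps$-solution.
\end{definition}

This is the guarantee of Algorithm~1 of~\cite{B}, written with an absolute tolerance. If $T^*\le1$ and $\rho(t,y_T(t))-\ell\ge a(T^*-t)$ on $[0,T^*]$ for some $a>0$, every $\eps$-solution is within $\eps/a$ of $T^*$.

An \emph{operation} is an arithmetic operation, comparison, integer part, square root or exponential of real numbers, or an evaluation of one of the given functions or of its derivative. We put $\alpha=n/2+2$ if $\U$ is a polytope given by its vertices. Otherwise we count a Euclidean projection onto $\U$ as an operation and put $\alpha=n/2+3$.

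All tolerances are assumed sufficiently small. The constants $C$, $c>0$ and those in $O(\cdot)$ depend only on $n$, $L$, $\ell$, $\U$ and other parameters declared fixed. The symbol $\tO$ also hides a power of the logarithm of the inverse tolerance; this power depends on $n$.

\section{Interception by Subsolutions}\label{sec:main}

We multiply $F$ by a fixed $C^2$ cutoff with values in $[0,1]$ that equals $1$ on $\B_1$ and $0$ outside $\B_2$. This does not change the trajectories issued from the origin. Now $F$ is defined for all $x\in\R^n$, and $F_x$ is bounded and Lipschitz. Fix an integer $R\ge L+4$ that also exceeds a number depending only on $n$, which arises in the proof of Lemma~\ref{lem:way}.

\subsection{A Convex Inequality for the Squared Distance}

Define
\begin{equation}
E(t,\xi)=\tfrac12\dist(\xi,\Sc(t))^2,\qquad H(\xi,w,u)=\langle w,F(\xi-w,u)\rangle+\tfrac\kappa2|w|^2,
\end{equation}
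where $\kappa$ is given by the following lemma.

\begin{lemma}\label{lem:convex}
There is a constant $\kappa\ge\sup\|F_x\|$ such that $H(\xi,w,u)+\frac\kappa2|\xi|^2$ is convex in $(\xi,w)\in\B_{R+2}\times\R^n$ for every $u\in\U$. Consequently, for every bounded random point $(\xi,w)$ of this set with mean $(\bar\xi,\bar w)$,
\begin{equation}\label{eq:jensen}
H(\bar\xi,\bar w,u)\le\mathbb E\,H(\xi,w,u)+\tfrac\kappa2\,\mathbb E|\xi-\bar\xi|^2.
\end{equation}
\end{lemma}
\begin{proof}
The gradient of $\langle w,F(\xi-w,u)\rangle$ in $(\xi,w)$ is $(F_x^\top w,\;F-F_x^\top w)$. It vanishes for $|w|>R+4$, so it is Lipschitz on $\B_{R+2}\times\R^n$. Take $\kappa$ at least as large as its Lipschitz constant. Adding $\frac\kappa2(|\xi|^2+|w|^2)$ then gives a convex function, and \eqref{eq:jensen} is Jensen's inequality.
\end{proof}

The error in \eqref{eq:jensen} does not involve the spread of $w$. This fails for the usual Hamiltonian $\langle w,F(\xi,u)\rangle$. We call a Lipschitz function $G(t,\xi)$ a \emph{subsolution} if, almost everywhere,
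\begin{equation}\label{eq:HJ}
G_t+H(\xi,G_\xi,u)\le\kappa G\qquad\text{for all }u\in\U.
\end{equation}

\begin{lemma}\label{lem:E}
$E$ is a subsolution on $[0,1]\times\B_{R+2}$, and $E(0,\xi)=\frac12|\xi|^2$.
\end{lemma}
\begin{proof}
Since $|F|\le1$, the function $E$ is Lipschitz on this set. Let it be differentiable at $(t,\xi)$ with $t<1$, and let $x\in\Sc(t)$ be nearest to $\xi$. Continue the motion from $x$ with a constant control $u$, obtaining $x(s)\in\Sc(t+s)$. Then $E(t+s,\xi')\le\frac12|\xi'-x(s)|^2$ for $s\ge0$, with equality at $s=0$, $\xi'=\xi$. Hence $E_\xi=\xi-x$ and $E_t\le-\langle E_\xi,F(\xi-E_\xi,u)\rangle$. It remains to add the identity $\frac\kappa2|E_\xi|^2=\kappa E$.
\end{proof}

A \emph{characteristic} is a curve $\xi(t)=x(t)+w(t)$ such that, for some control $u$ and with arbitrary initial values,
\begin{equation}\label{eq:char}
\dot x=F(x,u),\qquad \dot w=\kappa w-F_x(x,u)^\top w.
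\end{equation}

\begin{lemma}\label{lem:comp}
Let $G\in C^1([0,1]\times\B_R)$ satisfy \eqref{eq:HJ} with $\eta\ge0$ added to the right side.
\begin{enumerate}
\item Along a characteristic in $\B_R$, the function $Z(t)=G(t,\xi(t))-\frac12|w(t)|^2$ satisfies $\dot Z\le\kappa Z+\eta$ almost everywhere.
\item If also $G(0,\xi)\le\frac12|\xi|^2+\eta$ on $\B_R$, then $G\le E+2e^\kappa\eta$ on $[0,1]\times\B_{R-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:char}, $\dot\xi=H_w(\xi,w,u)$. Convexity of $H$ in $w$ gives
\[
\langle G_\xi,\dot\xi\rangle\le H(\xi,G_\xi,u)-H(\xi,w,u)+\langle w,\dot\xi\rangle
=H(\xi,G_\xi,u)+\langle w,\dot w\rangle-\tfrac\kappa2|w|^2.
\]
Therefore $\dot Z\le G_t+H(\xi,G_\xi,u)-\frac\kappa2|w|^2\le\kappa Z+\eta$.

For the second claim, fix $(t,\xi)$ and take a trajectory from the origin to a point $x(t)\in\Sc(t)$ nearest to $\xi$. Solve the equation for $w$ backward from $w(t)=\xi-x(t)$. Since $\kappa\ge\|F_x\|$, the norm $|w|$ is nondecreasing in time. Thus $|w|\le R-1$ on $[0,t]$, and the characteristic stays in $\B_R$. We have $Z(0)\le\eta$, so Gronwall's inequality gives $Z(t)\le2e^\kappa\eta$.
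\end{proof}

\subsection{A Finite Test for Subsolutions}

We shall discretize \eqref{eq:HJ} with a difference operator that is almost exact on a nonnegative kernel. For an integer $m\ge1$ put
\[
\delta=2^{-m},\qquad\tau=\delta^2,\qquad k=120m,\qquad h=k\delta,\qquad \Gamma=\tau\mathbb Z\times\delta\mathbb Z^n.
\]
Let $B$ be the centered B-spline of order $k$, that is, the $k$-fold convolution of the indicator of $[-\frac12,\frac12]$. It is even, takes values in $[0,1]$, has integral one and is supported in $[-\frac k2,\frac k2]$. It satisfies $\sum_iB(s-i)=1$ and $\sum_i iB(s-i)=s$. Set
\[
b(t,\xi)=B(t/\tau)\prod_{i=1}^nB(\xi_i/\delta).
\]
Write $\arcsin s=\sum_{j\ge0}a_js^{2j+1}$, where $a_j\ge0$ and $\sum_j a_j=\pi/2$. Define
\[
\Delta f(s)=\tfrac12\big(f(s+1)-f(s-1)\big),\qquad \mathcal D=\sum_{j=0}^k(-1)^ja_j\Delta^{2j+1}.
\]
Let $D=(D_t,D_\xi)$ be the discrete gradient obtained by applying $\mathcal D$ along each axis of $\Gamma$ and dividing by the step of that axis. As $\Delta$ does not increase the maximum norm, each component of $Df$ is at most $\pi/2$ times the Lipschitz constant of $f$ in absolute value.

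\begin{lemma}\label{lem:kernel}
The function $Db-\nabla b$ vanishes unless $|t|\le3k\tau$ and all $|\xi_i|\le3k\delta$. Moreover, $k^{n+1}\sup|Db-\nabla b|\le C\tau$.
\end{lemma}
\begin{proof}
The first claim follows from $k/2+2k+1\le3k$. The Fourier transform of $B$ is $\beta(\omega)^k$, where $\beta(\omega)=2\sin(\omega/2)/\omega$. The symbol of $\mathcal D$ is $i\sum_{j\le k}a_j\sin^{2j+1}\omega$. For $|\omega|\le1$, it differs from $i\omega$ by at most $\frac\pi2(\sin1)^{2k}$. For $|\omega|\ge1$, it differs by at most $|\omega|+\pi/2$, while $|\beta(\omega)|^k\le0.96^{k-3}(2/|\omega|)^3$. Fourier inversion gives
\[
\sup|\mathcal DB-B'|\le C\cdot0.96^k\le C\cdot64^{-m}=C\tau^3.
\]
Thus $|Db-\nabla b|\le C\tau^2$. Finally, $k^{n+1}\tau\le C$.
\end{proof}

The discrete problem will be a sparse system of convex inequalities on a cube. We need a solver whose number of iterations is almost independent of the size of the system.

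\begin{lemma}\label{lem:solver}
Let $\phi_1,\dots,\phi_P$ be convex $C^1$ functions on $[-1,1]^M$, each depending on at most $s$ coordinates. Let $0<\eta\le1\le\Lambda$. Suppose that $|\phi_i|\le\Lambda$, and that $\phi_i$ and its partial derivatives are $\Lambda$-Lipschitz in the maximum norm. One can compute a point $\bar z$ of the cube with the following property: if the system $\phi_i\le0$ has a solution, then $\phi_i(\bar z)\le\eta$ for all $i$. The computation takes $O\big(s\Lambda\eta^{-1}\log^2(2sP\Lambda/\eta)\big)$ passes. A pass evaluates all $\phi_i$ and $\nabla\phi_i$ once and uses $O(sP)$ further operations.
\end{lemma}
\begin{proof}
Dividing by $\Lambda$, we assume $\Lambda=1$. Let $S_i$ be the set of coordinates of $\phi_i$, and discard the coordinates that lie in no $S_i$. For $\theta=(p,q)\in\R^M\times\R^P$ put
\[
d_j=\sum_{i:\,j\in S_i}e^{q_i},\qquad r_j=\sqrt{p_j^2+d_j^2},\qquad\Phi(\theta)=\sum_ie^{q_i}+\sum_jr_j.
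\]
The function $\Phi$ is convex. Its gradient $(z,\mu)$ is given by
\[
z_j=p_j/r_j\in[-1,1],\qquad\mu_i=e^{q_i}\Big(1+\sum_{j\in S_i}d_j/r_j\Big)\in\big[0,(1+s)e^{q_i}\big].
\]
Define the vector field $Y(\theta)=\big(-\sum_i\mu_i\nabla\phi_i(z),\;(\phi_i(z))_i\big)$.

We first describe one step from $\theta$. Use the norm $\|(p',q')\|_\theta=\max_{i,j}\{|p'_j|/d_j(\theta),|q'_i|\}$. On the unit ball of this norm about $\theta$, the numbers $e^{q_i}$ and $d_j$ stay within a factor $e$ of their values at $\theta$, and their Lipschitz constants are at most $e$ times those values. Since $r_j\ge d_j(\theta)/e$, the unit vectors $(p_j,d_j)/r_j$ are $O(1)$-Lipschitz there. Hence $\mu_i$ is $O(se^{q_i})$-Lipschitz. It follows that, in this norm, $Y$ is bounded by $C_0s$ and is $C_0s$-Lipschitz on the ball, with $C_0$ absolute.

Let $\lambda=1/(2C_0s)$ and $K=\lceil(\lambda\eta)^{-1}\ln(e(1+s)P)\rceil$. The map $\theta'\mapsto\theta+\lambda Y(\theta')$ sends the ball into itself and contracts by $1/2$. In $O(\log(sK))$ iterations we obtain $\theta'$ and $\theta^+$ in the ball such that
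\[
\theta^+=\theta+\lambda Y(\theta'),\qquad\|\theta^+-\theta'\|_\theta\le1/(4sK).
\]
We make $K$ steps $\theta\mapsto\theta^+$, starting from $\theta=0$. The output $\bar z$ is the mean of the $K$ points $z(\theta')$.

Let $z^*$ solve the system, and put $\Psi=\Phi-\langle z^*,p\rangle$. Then $\Psi\ge\sum_ie^{q_i}$. At every point, convexity of the $\phi_i$ gives
\[
\langle\nabla\Psi,Y\rangle=\sum_i\mu_i\big(\phi_i(z)+\langle\nabla\phi_i(z),z^*-z\rangle\big)\le0.
\]
In the norm dual to $\|\cdot\|_\theta$, the vector $\nabla\Psi(\theta^+)$ has size at most $2\sum_jd_j(\theta)+\sum_i\mu_i(\theta^+)\le8s\Psi(\theta)$. As $\Psi$ is convex,
\[
\Psi(\theta^+)-\Psi(\theta)\le\lambda\langle\nabla\Psi(\theta^+),Y(\theta')\rangle
\le\lambda\langle\nabla\Psi(\theta^+),Y(\theta')-Y(\theta^+)\rangle\le\Psi(\theta)/K.
\]
Initially $\Psi\le(1+s)P$, so at the end $q_i\le\ln(e(1+s)P)$. On the other hand, the final $q_i$ is $\lambda$ times the sum of the $K$ values $\phi_i(z(\theta'))$, and hence is at least $\lambda K\phi_i(\bar z)$. Thus $\phi_i(\bar z)\le\eta$.
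\end{proof}

\begin{definition}
Fix a constant $A$. A \emph{system} for two unknown functions $G_1,G_2$ consists of \eqref{eq:HJ} for each of them and of at most three side conditions
\begin{equation}\label{eq:side}
\sigma_1G_1(t,\xi)+\sigma_2G_2(t,\xi)\le\psi(t,\xi),\qquad t\in I.
\end{equation}
Here $\sigma_1,\sigma_2\in\{-1,0,1\}$, and $I\subset[0,1]$ is a closed interval or a point. On $I\times\B_{R+2}$, the function $\psi$ is bounded by $A$ and $A$-Lipschitz, and $\psi_\xi$ is $A$-Lipschitz in $\xi$.
\end{definition}

\begin{theorem}\label{th:test}
For every system and every small $\eta>0$, there is a test that takes $\tO(\eta^{-\alpha})$ operations and has the following properties.
\begin{enumerate}
\item It accepts if the system has a solution on $[0,1]\times\B_{R+2}$ that is bounded by $A$ and $A$-Lipschitz.
\item If it accepts, then some $C^1$ functions satisfy the system on $[0,1]\times\B_R$ with $\eta$ added to all right sides.
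\end{enumerate}
The test needs the values of $\psi$ only to within $\eta^2$.
\end{theorem}
\begin{proof}
We prove the second property with $C_2h^2$ in place of $\eta$, where $C_2$ does not depend on $m$, and then take the least $m$ with $C_2h^2\le\eta$. For small $\eta$, this choice gives $h^2\asymp\eta$, $\delta^{-2}=\tO(\eta^{-1})$, $\sqrt n\,h\le1$ and $\eta^2\le h^2$. In particular, the errors in $\psi$ are absorbed by the terms $O(h^2)$ below.

\emph{The discrete system.} Let $\mathcal N$ be the set of nodes $(t,\xi)\in\Gamma$ with $-k\tau\le t\le1+k\tau$ and $|\xi|\le R+1$. For each of two grid functions $g=g_1,g_2$ we require
\begin{equation}\label{eq:disc}
D_tg+H(\xi,D_\xi g,u)\le\kappa g+C_1h^2\qquad\text{on }\mathcal N,\text{ for all }u\in\U.
\end{equation}
We also require \eqref{eq:side}, with slack $C_1h^2$, at the nodes of $\mathcal N$ with $\dist(t,I)\le k\tau$. There $\psi$ is evaluated at the nearest time in $I$. All values of $g$ that occur lie in the box $[-R-5,R+5]^{n+1}$.

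\emph{From a solution to the grid.} Let $G$ be either component of a solution as in the first property. Stretch time affinely so that $G$ is defined on $[-2k\tau,1+2k\tau]\times\B_{R+2}$. This moves each time by at most $2k\tau$ and changes $G_t$ by $O(k\tau)$. Extend $G$ to $\R^{n+1}$ by composing it with the projection onto this convex set, and put $g=G*b/(\tau\delta^n)$. The function $g$ is bounded by $A$ and $A$-Lipschitz.

At a node of $\mathcal N$, the values $g$ and $\nabla g$ are the means of $G$ and $\nabla G$ under a probability measure centered at that node. The support of this measure has radius at most $k\tau/2$ in time and $\sqrt n\,h/2$ in space. By \eqref{eq:jensen}, $g$ satisfies \eqref{eq:HJ} at the node with error $O(h^2)$. Lemma~\ref{lem:kernel} gives $Dg=\nabla g+O(\tau)$. By Taylor's formula, averaging changes $\psi$ by $O(h^2)$, and the shifts in time cost $O(k\tau)$. Hence the discrete system holds for a suitable constant $C_1$.

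\emph{Coordinates.} For $l=0,\dots,2m$, let $\Gamma_l$ be the grid in the box with time step $2^{-l}$ and spatial step $\max(2^{-l},\delta)$. Let $e_{l,\nu}$, $\nu\in\Gamma_l$, be its multilinear hat functions, and let $I_l$ be the corresponding interpolation operator. We look for each grid function in the form
\begin{equation}\label{eq:hier}
g=A'\sum_{l=0}^{2m}2^{-l}\sum_{\nu\in\Gamma_l}z_{l,\nu}\,e_{l,\nu},\qquad|z_{l,\nu}|\le1.
\end{equation}
If $g$ is $A$-Lipschitz, then $|I_lg-I_{l-1}g|\le C2^{-l}$. For $l\le m$ this holds because both interpolants are that close to $g$. For $l>m$ they differ only by a refinement in time, and the same argument applies to the spatial interpolant of $g$. The interpolation spaces are nested. So, for a suitable constant $A'$, the grid solution constructed above has the form \eqref{eq:hier}.

Conversely, every function \eqref{eq:hier} is bounded by $2A'$ and is $O(m)$-Lipschitz, and each of its values depends on $O(m)$ coefficients. Thus $g$ and $Dg$ at a node are linear forms in $O(m^2)$ coefficients, bounded by $O(m)$ on the cube.

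\emph{Solving the discrete system.} If $\U$ is a polytope, it suffices to impose \eqref{eq:disc} at its vertices. We obtain $P=O(\tau^{-1}\delta^{-n})$ convex inequalities in $z$. They satisfy the hypotheses of Lemma~\ref{lem:solver} with $s,\Lambda=O(m^2)$. We apply that lemma with tolerance $h^2$, and accept if its output meets this tolerance. The cost is $\tO(P/h^2)=\tO(\eta^{-n/2-2})$.

For a general $\U$, we use in \eqref{eq:disc} the single Hamiltonian $\max_{u\in\U}\big(H(\xi,w,u)-\frac\tau2|u|^2\big)$. It is convex in $w$ and lies between $\max_uH-C\tau$ and $\max_uH$. Since $H$ is affine in $u$, the maximizer is the projection of $H_u/\tau$ onto $\U$. It is $O(1/\tau)$-Lipschitz in $w$, and so is the gradient of this Hamiltonian. Now $\Lambda=\tO(1/\tau)$, and the cost is $\tO(\eta^{-n/2-3})$. In both cases the first property follows.

\emph{From the grid to a solution.} If the test accepts, we have functions \eqref{eq:hier} that satisfy the discrete system with slack $O(h^2)$. For each of them put
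\[
G(\zeta)=\sum_{\nu\in\Gamma}g(\nu)\,b(\zeta-\nu),\qquad\zeta=(t,\xi)\in[0,1]\times\B_R.
\]
The weights $b(\zeta-\nu)$ form a probability distribution on $\mathcal N$ with mean $\zeta$ and spatial variance $O(h^2)$. Reindexing the sum and applying Lemma~\ref{lem:kernel}, we find
\[
\sum_\nu Dg(\nu)\,b(\zeta-\nu)=\sum_\nu g(\nu)\,(Db)(\zeta-\nu)=\nabla G(\zeta)+O(\tau).
\]
Average \eqref{eq:disc} with these weights and use \eqref{eq:jensen}. Since $|Dg|=O(m)$, the error $O(\tau)$ in the gradient changes $H$ by $O(m\tau)$. Hence $G$ satisfies \eqref{eq:HJ} with error $O(h^2)$. Averaging the side conditions gives an error of the same order.
\end{proof}

\subsection{Computing the Interception Time}

The function $E$ has kinks, where averaging changes it by order $h$. We therefore recover $\rho$ from the identity
\begin{equation}\label{eq:mid}
\tfrac14\rho(t,y)^2=\min_{\xi\in\R^n}\Big(E(t,\xi)+\tfrac12|\Pi\xi-y|^2\Big).
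\end{equation}
It holds because $\frac12|\xi-x|^2+\frac12|\Pi\xi-y|^2$ has the minimum $\frac14|\Pi x-y|^2$, attained at $\xi=x+\frac12\Pi^\top(y-\Pi x)$. For a closed interval $I\subset[0,1]$ put $M(I)=\min_{t\in I}\rho(t,y_T(t))^2$.

\begin{lemma}\label{lem:window}
For $\gamma$ in a fixed bounded range, there is a procedure $\textsc{Test}(I,\gamma,\eta)$ that takes $\tO(\eta^{-\alpha})$ operations. If it rejects, then $M(I)<\gamma$. If it accepts, then $M(I)\ge\gamma-\eta$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{th:test} to the system with the side conditions
\[
G_1(0,\xi)\le\tfrac12|\xi|^2,\qquad-G_1(t,\xi)\le\tfrac12|\Pi\xi-y_T(t)|^2-\tfrac\gamma4\quad(t\in I).
\]
If $M(I)\ge\gamma$, then $G_1=G_2=E$ is a solution by Lemma~\ref{lem:E} and \eqref{eq:mid}, so the test accepts. Conversely, suppose that it accepts. Lemma~\ref{lem:comp} gives $G_1\le E+C\eta$ on $[0,1]\times\B_{R-2}$. For $y=y_T(t)$, the minimum in \eqref{eq:mid} is attained in $\B_{L+2}\subset\B_{R-2}$. Hence $\gamma\le M(I)+C\eta$. It remains to divide $\eta$ by a constant.
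\end{proof}

One call can exclude interception on a whole interval, whatever the target does there. We can therefore use bisection (Algorithm~\ref{alg}), which does not slow down at tangential contacts.

\begin{algorithm}[ht]
\caption{Computing an $\eps$-solution}\label{alg}
\begin{algorithmic}
\State $J\gets\lceil\log_2(2(1+v)/\eps)\rceil$, \ $\eta\gets\ell\eps/(J+2)$, \ $\gamma_j\gets\ell^2+(j+2)\eta$ for $j=0,\dots,J$
\State $I\gets[0,1]$
\If{$\textsc{Test}(I,\gamma_0,\eta)$ accepts} \Return $+\infty$ \EndIf
\For{$j=1,\dots,J$}
  \State let $I^-$ and $I^+$ be the closed left and right halves of $I$
  \State $I\gets I^+$ if $\textsc{Test}(I^-,\gamma_j,\eta)$ accepts, and $I\gets I^-$ otherwise
\EndFor
\State \Return the left endpoint of $I$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:time}
Under Assumption~\ref{as} and for fixed $\ell>0$, an $\eps$-solution can be computed deterministically in $\tO(\eps^{-\alpha})$ operations, using $O(\eps^{-n/2})$ values of $F$ and no derivatives of $F$. The same bounds hold for computing $\rho(t,y)^2$ to within $\eps$ for given $t\in[0,1]$ and $|y|\le L$.
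\end{theorem}
\begin{proof}
If the first test in Algorithm~\ref{alg} accepts, then $M([0,1])>\ell^2$ and $T^*=+\infty$. Otherwise we claim that after step $j$ we have $M(I)<\gamma_j$ and $\min I\le T^*$. This holds for $j=0$, and a rejection preserves it. An acceptance at step $j$ gives $M(I^-)\ge\gamma_{j-1}>\ell^2$. Then there is no interception in $I^-$, and $M(I^+)<\gamma_{j-1}<\gamma_j$. This proves the claim. The output $t$ therefore satisfies $t\le T^*$ and
\[
\rho(t,y_T(t))\le\sqrt{\gamma_J}+(1+v)2^{-J}\le\ell+\eps.
\]
The algorithm makes $J+1$ tests. To compute $\rho(t,y)^2$, take $I=\{t\}$ and $y_T\equiv y$, and bisect in $\gamma$.

It remains to reduce the number of evaluations. Replace the cut-off field $F$ by the tensor-product cubic B-spline series $\widehat F$ whose coefficients are the values of $F$ on the mesh $\sqrt\eps\,\mathbb Z^n$. Since $F$ is affine in $u$, this needs $O(\eps^{-n/2})$ values. The weights of the series are nonnegative and reproduce affine functions, so $|\widehat F|\le1$ and $|\widehat F-F|\le C\eps$. The first and second derivatives of $\widehat F$ are averages of difference quotients of $F$ of the same orders. Thus $\widehat F$ satisfies Assumption~\ref{as} with a larger constant $L$, and it can be evaluated together with its Jacobian in $O(1)$ operations.

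By Gronwall's inequality, the two distance functions differ by at most $C'\eps$. An $\eps$-solution for $\widehat F$ with radius $\ell+C'\eps$ is therefore a $(2C'+1)\eps$-solution for $F$. Dividing $\eps$ by a constant completes the proof.
\end{proof}

\subsection{Computing the Control}

Choosing the control step by step from approximate values would lose one tolerance at each of $1/\eps$ steps, and would double the exponent. Instead, we compute stationary auxiliary targets and rescale the resulting shorter problems.

For $\varphi:\R^n\to\R$, let $\|\varphi\|$ be the larger of $|\nabla\varphi(0)|$ and the Lipschitz constant of $\nabla\varphi$. Let $X_u(t,x)$ be the state at time $1$ reached from $x$ at time $t$ under the control $u$. Put $W(t,x)=\min_u\varphi(X_u(t,x))$. All minima over controls below are attained. Indeed, the set of controls is weak$^*$ compact, and the flow of a control-affine plant depends continuously on the control in this topology, locally uniformly in $x$.

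\begin{lemma}\label{lem:way}
Let $\|\varphi\|\le1$ and $t_1\in(0,1]$. In $\tO(\eta^{-\alpha})$ operations one can find $\xi_0\in[-2,2]^n$ such that
\[
W(t_1,x)-W(0,0)\le C\big(\tfrac12|x-\xi_0|^2-E(t_1,\xi_0)+\eta\big)\qquad\text{for all }x\in\Sc(t_1).
\]
\end{lemma}
\begin{proof}
The maps $X_u(t,\cdot)$ have uniformly bounded and Lipschitz Jacobians, and they are the identity outside $\B_2$. Replace $\varphi$ by $c(\varphi-\varphi(0))$ with a small constant $c$. Then the functions $J_u(t,x)=e^{\kappa(t-1)}\varphi(X_u(t,x))$ satisfy $\|J_u(t,\cdot)\|\le\frac12$ and $|J_u(t,0)|\le1$. Define
\[
\widehat J_u(t,\xi)=\max_x\big(J_u(t,x)-\tfrac12|x-\xi|^2\big),\qquad V(t,\xi)=\min_u\widehat J_u(t,\xi).
\]
Here and below, $\nabla$ acts on the spatial variable. The maximizer is the fixed point of the contraction $x\mapsto\xi+\nabla J_u(t,x)$, and it satisfies $|x-\xi|\le1+|\xi|$. The gradient $\nabla\widehat J_u=x-\xi$ is $1$-Lipschitz in $\xi$. Conversely,
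\begin{equation}\label{eq:inv}
J_u(t,x)=\min_\xi\big(\widehat J_u(t,\xi)+\tfrac12|x-\xi|^2\big),
\end{equation}
and the minimum is attained at $\xi=x-\nabla J_u(t,x)$. The function $V$ is Lipschitz on bounded sets. Its terminal value $V(1,\cdot)=\widehat J_u(1,\cdot)$ does not involve $u$, and the contraction evaluates it to within $\eta^2$ in $O(\log(1/\eta))$ steps.

\emph{The function $-V$ is a subsolution.} Let $V$ be differentiable at $(t,\xi)$ with $t>0$. Take a minimizing control and redefine it before time $t$ as an arbitrary constant $u_0\in\U$. Call the corresponding functions $J$ and $\widehat J$. Up to time $t$, the function $J$ is $C^1$ and satisfies $J_t+\langle\nabla J,F(\cdot,u_0)\rangle=\kappa J$. Let $x$ be the maximizer for $\widehat J(t,\xi)$, and put $w=\xi-x=-\nabla J(t,x)$. The difference $\widehat J-V$ is nonnegative and vanishes at $(t,\xi)$. Hence $-V_\xi=w$. Differentiating from the left in time gives $V_t\ge J_t(t,x)$. Therefore
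\[
-V_t+H(\xi,w,u_0)\le-\kappa J(t,x)+\tfrac\kappa2|w|^2=-\kappa V.
\]

\emph{Values of cubes.} Put $\Omega=E(t_1,\cdot)+V(t_1,\cdot)$. By \eqref{eq:inv}, its minimum is $\omega^*=e^{\kappa(t_1-1)}W(0,0)$, and it is attained in $Q_0=[-2,2]^n$. For a cube $Q\subset Q_0$ let
\[
\omega(Q)=\min_{\xi\in\R^n}\big(\Omega(\xi)+\tfrac12\dist(\xi,Q)^2\big).
\]
Apply Theorem~\ref{th:test} to the side conditions
\[
G_1(0,\xi)\le\tfrac12|\xi|^2,\quad G_2(t_1,\xi)-G_1(t_1,\xi)\le\tfrac12\dist(\xi,Q)^2-\gamma,\quad-G_2(1,\xi)\le V(1,\xi).
\]
If $\gamma\le\omega(Q)$, then $(E,-V)$ is a solution and the test accepts.

Conversely, suppose that the test accepts. Let $\xi$ attain $\omega(Q)$, let $u$ attain $V(t_1,\xi)$, and let $x(t_1)$ attain $\widehat J_u(t_1,\xi)$. Continue $x(t)$ to time $1$ under $u$, and put $w(t)=-\nabla J_u(t,x(t))$. By the adjoint equation, $(x,w)$ solves \eqref{eq:char}. Also $x(t_1)+w(t_1)=\xi$. The bounds on $J_u$ bound $\omega(Q)-\omega^*$, then $|\xi|$, and then $|x(t)|$ and $|w(t)|$, by numbers that depend only on $n$. By the choice of $R$, we have $\xi\in\B_{R-2}$ and the characteristic stays in $\B_R$.

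For $G_2$, the function $Z$ of Lemma~\ref{lem:comp} satisfies $Z(1)\ge-\varphi(x(1))-\eta$ by the third side condition. Hence $Z(t_1)\ge-J_u(t_1,x(t_1))-2\eta$, that is, $G_2(t_1,\xi)\ge-V(t_1,\xi)-2\eta$. The same lemma gives $G_1(t_1,\xi)\le E(t_1,\xi)+C\eta$. The second side condition now yields $\gamma\le\omega(Q)+C\eta$. Bisection in $\gamma$ thus computes $\omega(Q)$ to within $C\eta$.

\emph{The choice of $\xi_0$.} We have $\omega(Q_0)=\omega^*$, and $\omega(Q)$ is the least of the values of the $2^n$ dyadic subcubes of $Q$. Starting from $Q_0$, pass repeatedly to the subcube with the least computed value, until the diameter is at most $\eta$. The last cube satisfies $\omega(Q)\le\omega^*+\eta'$, where $\eta'=C\eta\log(1/\eta)$. Let $\xi_0$ be its center and let $\xi^*$ attain $\omega(Q)$. Then $\Omega(\xi^*)\le\omega^*+\eta'$ and $|\xi^*-\xi_0|^2\le C\eta'$.

Choose $x^*\in\Sc(t_1)$ and $u$ that attain $E$ and $V$ at $(t_1,\xi^*)$. The function $f(\xi)=\frac12|\xi-x^*|^2+\widehat J_u(t_1,\xi)-\omega^*$ satisfies $f\ge\Omega-\omega^*\ge0$ and $f(\xi^*)\le\eta'$. Its gradient is $2$-Lipschitz, so $|\nabla f(\xi^*)|^2\le4\eta'$. Thus $\Omega(\xi_0)-\omega^*\le f(\xi_0)\le C\eta'$. By \eqref{eq:inv},
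\[
e^{\kappa(t_1-1)}W(t_1,x)\le\tfrac12|x-\xi_0|^2+V(t_1,\xi_0)\le\tfrac12|x-\xi_0|^2-E(t_1,\xi_0)+\omega^*+C\eta'.
\]
It remains to undo the scaling of $\varphi$ and to reduce $\eta$ by a logarithmic factor.
\end{proof}

\begin{theorem}\label{th:control}
Let Assumption~\ref{as} hold, let $\|\varphi\|\le1$, and fix $\sigma>0$. A piecewise constant control with $\varphi(x(1))\le W(0,0)+\eps$ can be computed deterministically in $O(\eps^{-\alpha-1-\sigma})$ operations. If $\ell>0$ is fixed and $T^*\le1$, then the same bound holds for computing a time $t\le T^*$ and a control with $|\Pi x(t)-y_T(t)|\le\ell+2\eps$.
\end{theorem}
\begin{proof}
Here $F$ denotes the field before the cutoff. If $0<a\le1$ and $|\bar x|\le1-a$, the motion from $\bar x$ during a time $a$ is described on $[0,1]$ by the rescaled plant $F(\bar x+a\,\cdot\,,u)$. This plant again satisfies Assumption~\ref{as}.

Fix an integer $r\ge2$ and put $N=\lceil\eta^{-1/r}\rceil$. We use a recursion of depth $r$, with the original problem at depth $0$. Let $e_j$ bound the error at depth $j$ for costs with $\|\varphi\|\le1$.

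At depth $j<r$, we construct the control on the intervals $[i/N,(i+1)/N]$ in order. Let $x_i$ be the state reached at time $i/N$, and put $a=1-i/N$ and $t_1=1/(Na)$. Apply Lemma~\ref{lem:way} to the plant $F(x_i+a\,\cdot\,,u)$ and the cost $\varphi(x_i+a\,\cdot)/(2a)$, obtaining $\xi_0$. The control on the next interval is found at depth $j+1$, for the plant $F(x_i+\cdot/N,u)$ and the cost
\[
\varphi'(\zeta)=\frac{|t_1\zeta-\xi_0|^2}{4\sqrt n\,t_1},\qquad\|\varphi'\|\le1.
\]
Lemma~\ref{lem:way} gives
\[
W\big(\tfrac{i+1}N,x_{i+1}\big)-W\big(\tfrac iN,x_i\big)\le Ca(t_1e_{j+1}+\eta)\le C(e_{j+1}/N+\eta).
\]
Summing over $i$, we may take $e_j\le C(e_{j+1}+N\eta)$.

At depth $r$, the plant differs on $\B_1$ by at most $LN^{-r}\le L\eta$ from a field $F(\bar x,u)$ that does not depend on the state. The endpoint under any control is then within $L\eta$ of $F(\bar x,\bar u)$, where $\bar u\in\U$ is the mean of the control. We use a constant control that minimizes the convex quadratic function $\varphi'(F(\bar x,\cdot))$ over $\U$ to within $\eta$. The conditional or projected gradient method finds it in $O(1/\eta)$ steps. Thus $e_r=O(\eta)$, and $e_0=O(N\eta)=O(\eta^{1-1/r})$.

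There are $O(N^r)=O(1/\eta)$ subproblems, so the total cost is $\tO(\eta^{-\alpha-1})$. Taking $\eta=c\,\eps^{r/(r-1)}$ with $r$ large proves the first claim.

For the second claim, compute an $\eps$-solution $t$ by Theorem~\ref{th:time}. Apply the first claim to the plant $tF$ and to a constant multiple of $|\Pi x-y_T(t)|^2$, so that this square is minimized to within $2\ell\eps$. Finally, $(\ell+\eps)^2+2\ell\eps\le(\ell+2\eps)^2$.
\end{proof}

\section{Examples}\label{sec:examples}

The next two examples show that the dependence on $n$ cannot be improved. Both have a single input, $\U=[-1,1]$, a stationary target and $L=1$.

\subsection{Chain of Integrators}

We hide small perturbations between the sample points, a standard device in information-based complexity (compare~\cite{CT}).

\begin{theorem}\label{th:oracle}
Let $n\ge2$, $1\le d\le n$ and $0<\ell\le\frac12$. Suppose that a deterministic algorithm accesses $F$ only through its values and derivatives at points, and returns an $\eps$-solution whenever Assumption~\ref{as} holds. Then it uses at least $c\,\eps^{-n/2}$ points for one fixed plant and one fixed target.
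\end{theorem}
\begin{proof}
Write $x=(s,\zeta)\in\R\times\R^{n-1}$. Let $S$ be the shift matrix with $Se_i=e_{i+1}$ and $Se_{n-1}=0$, and consider
\[
\dot s=\tfrac12+\phi(x),\qquad\dot\zeta=\tfrac18(S\zeta+e_1u),\qquad y_T=(\tfrac38+\ell,0,\dots,0).
\]
Assumption~\ref{as} holds if $\phi$ and its first two derivatives are bounded by $\frac18$. Run the algorithm with $\phi=0$. Then $T^*=\frac34$, and the output is a number $t_0\ge\frac34-2\eps$.

The $\zeta$-system is controllable. So for every $\zeta_0$ in a fixed small ball about the origin, some admissible control reaches $\zeta_0$ at time $\frac14$, vanishes on $[\frac14,\frac12]$, and keeps $\zeta=0$ from time $\frac58$ onward. The map
\[
\Theta(t,\zeta_0)=\big(t/2,\;e^{(t-1/4)S/8}\zeta_0\big),\qquad\tfrac14\le t\le\tfrac12,
\]
is injective and has constant Jacobian. Its image contains a fixed cube. Divide that cube into subcubes of side $h$.

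Suppose that at least half of the subcubes have no query point in their interior. In each of them place a translate of $h^2\phi_0(x/h)$, where $\phi_0\ge0$ is a fixed small smooth bump supported in the open unit cube. Let $\phi$ be the sum of these bumps. The algorithm receives the same answers for this plant, and again returns $t_0$.

The integral of $\phi$ is at least a constant times $h^2$. By Fubini's theorem, some $\zeta_0$ satisfies $\int_{1/4}^{1/2}\phi(\Theta(t,\zeta_0))\,dt\ge c_1h^2$, with $c_1>0$ independent of $h$. Under the corresponding control we have $0\le s(t)-t/2\le h^2$. Since $|\nabla\phi|\le h$, it follows that $s(t)\ge t/2+c_1h^2-h^3$ for $t\ge\frac12$. For small $h$, the coordinate $s$ thus reaches $\frac38$ at a time in $[\frac58,\frac34-c_1h^2]$, when $\zeta=0$. Hence $T^*\le\frac34-c_1h^2$.

Choose $h\asymp\sqrt\eps$ with $c_1h^2>2\eps$. Then $T^*<t_0$, a contradiction. So more than half of the subcubes contain a query point.
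\end{proof}

\subsection{A Plant That Selects a Subset}

For smoother plants, fewer samples determine $F$ to within $\eps$. Under SETH, this does not reduce the coefficient of $n$ in the running time. The Subset Sum problem asks whether some of $N$ given positive integers add up to a given $T$. We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay~\cite{ABHS}: under SETH, for every $\sigma>0$ there is $\sigma'>0$ such that Subset Sum cannot be solved in time $O(T^{1-\sigma}2^{\sigma'N})$.

\begin{theorem}\label{th:seth}
Fix $n\ge3$, $r\ge2$ and $\sigma>0$, and let $d=n-1$ and $\ell=\frac14$. Consider instances satisfying Assumption~\ref{as} in which the target is a rational point and $F$ is a $C^r$ piecewise polynomial with rational coefficients, whose $x$-derivatives of orders $1,\dots,r$ are bounded by $1$ on $\B_2$. Under SETH, no algorithm computes $\eps$-solutions of these instances in $\eps^{-n/2+1+\sigma}\mathcal L^{O(1)}$ bit operations, where $\mathcal L$ is the length of the input.
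\end{theorem}
\begin{proof}
Put $k=n-2$. We may assume that $\sigma<k/2$. Take an instance of Subset Sum whose items are at most $T$, and let $M$ be the least integer with $M^k>T$. Let $a_j\in\{0,\dots,M-1\}^k$ be the vector of base-$M$ digits of item $j$. A subset adds up to $T$ exactly when the sum of its digit vectors is a vector $b\in\{0,\dots,N(M-1)\}^k$ with $\sum_ib_iM^{i-1}=T$. Each $b_i$ is determined modulo $M$ by the preceding ones. So there are at most $N^k$ such vectors $b$, and they are easily listed. We treat them one at a time.

Fix a nonnegative $C^r$ piecewise polynomial $\chi$ with rational coefficients, supported in $[0,\frac12]$ and with integral one. Put
\[
\chi_j^-(s)=\chi(4Ns-j+1),\quad\chi_j^+(s)=\chi(4Ns-j+\tfrac12),\quad\lambda=cN^{-r},\quad\mu=\frac{\lambda}{4N}.
\]
The state is $(s,p,z)\in\R\times\R^k\times\R$, and $y=(s,p)$. Define
\[
F=\frac{1-P}2\Big(1,\ \ \frac{\lambda z}M\sum_j\chi_j^+(s)a_j,\ \ \lambda u\sum_j\chi_j^-(s)\Big),\qquad P=\lambda z^2(z-\mu)^2\sum_j\chi_j^+(s),
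\]
and $y_T=(\frac58,\mu^2b/M)$. For a small rational $c=c(n,r)$, all the required bounds hold, and $0\le P\le\frac12$ on $\B_2$.

Use $s$ as the independent variable. On the support of $\chi_j^+$, the coordinate $z$ has a constant value $\mu\beta_j$. Every sequence $\beta\in\{0,1\}^N$ can be produced by a control. For $s\ge\frac14$, every trajectory satisfies
\begin{equation}\label{eq:sub}
p=\frac{\mu^2}M\sum_j\beta_ja_j,\qquad t\ge2s+2\mu^5\sum_j\beta_j^2(\beta_j-1)^2,
\end{equation}
and $t=2s$ if $\beta\in\{0,1\}^N$. Thus, if some subset has vector sum $b$, then $T^*\le\frac34$, and every $\eps$-solution is at most $\frac34$.

Conversely, let $\eps=\mu^5/(16kN^2M^2)$, and suppose that $t\le\frac34$ is an $\eps$-solution. Then some point reachable at time $t$ has $s\le\frac38$ and lies within $\frac14+\eps$ of the target. Hence $s\ge\frac38-\eps$ and $|p-\mu^2b/M|^2\le\eps$. By \eqref{eq:sub}, each $\beta_j$ is within $2\sqrt{\eps/\mu^5}$ of some $\bar\beta_j\in\{0,1\}$, and
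\[
\Big|\sum_j\bar\beta_ja_j-b\Big|\le3N\sqrt k\,M\sqrt{\eps/\mu^5}<1.
\]
The vector on the left is integral, so it is zero.

An $\eps$-solution therefore decides whether $b$ is the vector sum of a subset. We have $1/\eps=M^2N^{O(1)}$ up to a constant factor, and $M\le2T^{1/k}$. The supposed algorithm would solve Subset Sum in time $T^{1-2\sigma/k}(N+\log T)^{O(1)}$, which contradicts the theorem quoted above.
\end{proof}

\section{Conclusion and Further Work}\label{sec:conclusion}

For control-affine plants with a Lipschitz Jacobian, a bounded horizon and a positive capture radius, guaranteed minimum-time interception does not require a formula for the reachable set. The exponent of its arithmetic cost is at most $n/2+2$ for a polytope of controls (Theorem~\ref{th:time}), and a control is found with any exponent above $n/2+3$ (Theorem~\ref{th:control}). Already for one input, $\Theta(\eps^{-n/2})$ evaluations of the dynamics are necessary and sufficient for deterministic algorithms (Theorem~\ref{th:oracle}). Under SETH, higher smoothness does not lower the coefficient $1/2$ (Theorem~\ref{th:seth}).

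The upper bounds count operations on real numbers, and we have not analyzed rounding errors. The constants and logarithmic factors are large and grow quickly with $n$, so a practical method would need much shorter difference stencils than ours. An additive gap of $2$ remains between the exponents in Theorems~\ref{th:time} and~\ref{th:oracle}. For $\ell=0$, a miss distance $\eps$ requires $\rho^2$ to within $\eps^2$, which doubles our exponent. We do not know whether this loss is necessary. State constraints, and targets that react to the plant, also lie outside the present argument.

\end{document}
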